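\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\beta_{\mathrm{s}}}
\newcommand{\bw}{\beta_{\mathrm{w}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sharp Thresholds in Degree-Weighted Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze DeGroot learning on random networks of $n$ agents in which a neighbor's weight is proportional to her degree raised to a power $\alpha$. Cheng, Han, Tong, Wu, and Xing showed that influences and convergence speed are close to those of the expected network when $\alpha$ is fixed and expected degrees have a common order $d\gg\sqrt{n\log n}$. Under their comparability assumption, we extend this to $d\ge(1+\epsilon)\log n$, with rates of optimal order. We then let $\alpha$ vary freely with $n$. For block models with comparable linking probabilities, a favored group of linear size, and $\log n\ll d\le n^{1-\eta}$, we find the sharp thresholds in $|\alpha|$ at which the approximation fails. For either sign of $\alpha$, society first becomes slow and then becomes unwise. We also compute the limiting mean squared error of the consensus. (JEL D83, D85)
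\end{abstract}

\section{Introduction}

In the model of \citet{degroot}, agents repeatedly average the opinions of their neighbors. Two objects summarize the outcome. The influence vector determines the consensus, and the second-largest eigenvalue modulus determines how quickly it is reached. On a large random network, both are usually studied by replacing the network with its expectation.

\citet{cheng} justify this replacement for degree-weighted learning, where a neighbor of degree $d_j$ receives weight proportional to $d_j^\alpha$. Let $d$ be the smallest expected degree. Their main theorem assumes that $\alpha$ is fixed, that $d\gg\sqrt{n\log n}$, that linking probabilities are $O(d/n)$, and that the expected network has a spectral gap. It bounds the errors in both objects by $O(\sqrt{n\log n}/d)$. Several of their applications then send $\alpha\to\pm\infty$ in the expected network. A large $|\alpha|$, however, also magnifies chance differences in degree, which the expected network does not record. How large can $|\alpha|$ be before these differences take over?

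This paper strengthens their theorem in two ways. For bounded $\alpha$, Theorem~\ref{thm:fixed} lowers the density requirement to $d\ge(1+\epsilon)\log n$, drops the gap assumption, and gives the optimal rates $(nd)^{-1/2}$ for influences and $d^{-1/2}$ for eigenvalues. Our main result, Theorem~\ref{thm:main}, allows an arbitrary sequence $\alpha=\alpha_n$. Let $d_*$ be the \emph{favored} expected degree: the largest if $\alpha\ge0$, and the smallest if $\alpha<0$. The relevant parameter and its two critical values are
\begin{equation}\label{eq:thresholds}
\beta=\frac{|\alpha|}{\sqrt{d_*}},\qquad
\bs=\sqrt{2\log n}-\sqrt{2\log(n/d)},\qquad
\bw=\sqrt{\log(nd)}.
\end{equation}
The following summary is for block models with a fixed number of groups, all linking probabilities of order $d/n$, a group of linear size with expected degree $d_*$, and $\log n\ll d\le n^{1-\eta}$ for a fixed $\eta>0$.

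\paragraph{Wisdom} The expected network predicts influences correctly in total variation exactly when $\beta\to0$. Wisdom survives much longer. If signals have variance $\sigma^2$, the mean squared error of the consensus is
\[
\frac{\sigma^2}{2}\Bigl(1-\frac{\bw}{\beta}\Bigr)_++o(1).
\]

\paragraph{Convergence Speed} If $\beta\le(1-\epsilon)\bs$, the expected network predicts the entire spectrum of the learning matrix. If $\beta\ge(1+\epsilon)\bs$, the realized spectral gap is at most a negative power of $d$, while the expected gap stays bounded away from zero.

\paragraph{Speed Is Lost Before Wisdom} Since $\bs<\bw$, there are the three regimes of Table~\ref{tab:phases}. They arise whether agents favor popularity or resist it.

\begin{table}[ht]
\centering
\caption{Learning Outcomes in Expected and Realized Networks.}\label{tab:phases}
\smallskip
\begin{tabular}{lccc}
\hline\hline
 & $\beta<\bs$ & $\bs<\beta<\bw$ & $\beta>\bw$\\ \hline
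Expected network & wise, fast & wise, fast & wise, fast\\
Realized network & wise, fast & wise, slow & unwise, slow\\ \hline
\end{tabular}

\smallskip
\begin{minipage}{0.85\textwidth}\footnotesize
\textit{Notes:} Assumptions~\ref{ass:comp}--\ref{ass:block} hold and $d\le n^{1-\eta}$. Each inequality holds with a fixed multiplicative margin. ``Fast'' means that the spectral gap is bounded away from zero, and ``slow'' that it tends to zero.
\end{minipage}
\end{table}

\subsection*{Literature Review}

The closest work is \citet{cheng}, whose model and symmetrization we use. The notion of wisdom comes from \citet{gj10}. \citet{gj12} studied convergence speed through the expected network under equal weighting, and \citet{dasaratha} proved related approximations for centrality measures.

At $\alpha=0$, the learning matrix has the spectrum of the normalized adjacency matrix. Its concentration at logarithmic degrees is known; see \citet{oliveira} and, for the rate $d^{-1/2}$, \citet{hkp} and \citet{dls}. \citet{fan} give finer expansions for the outlying eigenvalues of adjacency matrices normalized by a fixed power of the degrees. Theorem~\ref{thm:fixed} belongs to this line of work and is a fairly short consequence of the norm bound of \citet{lr}. The main novelty is Theorem~\ref{thm:main}, where individual weights no longer concentrate.

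The learning matrix is also the transition matrix of the degree-biased random walk, which \citet{bnl} study by simulation and mean-field approximation. \citet{cfp} rigorously analyze a walk with a fixed bias toward low degrees. \citet{cmt} observe localization for a different family of biased walks, arising from large deviations. We know of no earlier determination of the thresholds in \eqref{eq:thresholds}.

Finally, the loss of wisdom is a freezing transition like that of the random energy model \citep{derrida}. Computing an overlap by integration by parts is a standard idea in spin glass theory \citep{talagrand}, which we adapt to the deletion of a link. Our decoupling of weights from links is a variant of the leave-one-out method used by \citet{abbe} and \citet{cheng}.

\section{Model: Random Networks and Degree Dependence}

\paragraph{Random Networks} Let $R$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bernoulli}(R_{ij})$, $i<j$, are independent. Write
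\[
d_i=\sum_jA_{ij},\qquad \delta_i=\sum_jR_{ij},\qquad d=\min_i\delta_i .
\]
We call $\delta_i$ the expected degree of $i$.\footnote{It differs from $\E d_i$ by $R_{ii}\le1$. In the notation of \citet{cheng}, $\delta_i=d_i(R)$ and $d=n\tau_n$.} In a \emph{stochastic block model}, agents are divided into groups $G_1,\dots,G_m$, and $R_{ij}=p_{kl}$ for $i\in G_k$, $j\in G_l$.

\paragraph{Degree-Weighted Updating} Beliefs at time $t$ are $T^tb_0$. The learning matrix $T$ and the influence vector $s$ are given by
\begin{equation}\label{eq:model}
T_{ij}=\frac{A_{ij}d_j^\alpha}{\sum_kA_{ik}d_k^\alpha},\qquad
s_i=\frac{\sum_jA_{ij}d_i^\alpha d_j^\alpha}{\sum_{k,j}A_{kj}d_k^\alpha d_j^\alpha}.
\end{equation}
The sums run over links.\footnote{An isolated agent has $T_{ii}=1$ and $s_i=0$, except that $s$ is uniform if there are no links at all. These cases have vanishing probability below.} We have $s^\top T=s^\top$, so on a connected, nonbipartite network all beliefs converge to $b_\infty=s^\top b_0$. The expected counterparts $T^*$ and $s^*$ are obtained by putting $R_{ij}$ and $\delta_i$ in place of $A_{ij}$ and $d_i$.

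\paragraph{Convergence Speed} Both learning matrices have real eigenvalues, which we order as $1=\lambda_1\ge\dots\ge\lambda_n$. The second-largest modulus is $\Lambda=\max\{\lambda_2,-\lambda_n\}$. The worst-case distance from consensus at time $t$, in the $s$-weighted norm, is $\Lambda(T)^t$ \citep[Proposition~1]{cheng}. We call $1-\Lambda$ the spectral gap.

\medskip
All parameters may depend on $n$, except for $m$ and a constant $K\ge1$.

\begin{assumption}[Comparable degrees]\label{ass:comp}
$\max_{i,j}R_{ij}\le Kd/n$.
\end{assumption}

\begin{assumption}[Density]\label{ass:dens}
$d/\log n\to\infty$ and $d/n\to0$.
\end{assumption}

\begin{assumption}[Block structure]\label{ass:block}
The network follows a stochastic block model with $\min_{k,l}p_{kl}\ge d/(Kn)$. Some group $G_*$ with expected degree $d_*$ has at least $n/K$ members.
\end{assumption}

Assumption~\ref{ass:comp} is the comparability assumption of \citet{cheng}. The other two are used only for unrestricted $\alpha$. Groups other than $G_*$ may have any size, and several groups may have equal or nearly equal expected degrees.

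\section{General Results}\label{sec:results}

We begin with bounded degree dependence, for which no block structure is needed.

\begin{theorem}[Bounded Degree Dependence]\label{thm:fixed}
Fix $\bar\alpha,\lambda_0>0$, $c_0>1$, and $0<r<c_0-1$. Suppose that Assumption~\ref{ass:comp} holds, $d\ge c_0\log n$, and $|\alpha|\le\bar\alpha$. There is a constant $C$, depending only on these constants and $K$, such that for large $n$ the following hold with probability at least $1-n^{-r}$.
\begin{enumerate}
\item \textbf{For influences,} $\|s-s^*\|_2\le C/\sqrt{nd}$.
\item \textbf{For convergence speed,} $\max_k|\lambda_k(T)-\lambda_k(T^*)|\le C/\sqrt d$. If $\Lambda(T^*)\ge\lambda_0$, then moreover
\[
|\Lambda(T)-\Lambda(T^*)|\le C\Bigl(\frac1d+\sqrt{\frac{\log n}{nd}}\Bigr).
\]
\end{enumerate}
\end{theorem}

Under the assumptions of \citet{cheng} we may take $r=2$, and each of these bounds is $o(\sqrt{n\log n}/d)$. The orders $(nd)^{-1/2}$ and $d^{-1/2}$ cannot be improved in general, and $c_0$ cannot be taken below $1$; see Remark~\ref{rem:optimal}.

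We now state the main result. Here $\Phi$ is the standard normal distribution function, and ``with high probability'' means with probability tending to one.

\begin{theorem}[Arbitrary Degree Dependence]\label{thm:main}
Let $\alpha=\alpha_n$ be any real sequence, and suppose that Assumptions~\ref{ass:comp}--\ref{ass:block} hold. Define $\beta,\bs,\bw$ by \eqref{eq:thresholds}.
\begin{enumerate}
\item \textbf{For influences,}
\begin{align}
\|s-s^*\|_1&=4\Phi(\beta/2)-2+o_{\p}(1),\label{eq:l1}\\
\E\|s-s^*\|_2^2&=\frac12\Bigl(1-\frac{\bw}{\beta}\Bigr)_++o(1),\label{eq:l2}
\end{align}
where the positive part is zero if $\beta=0$. Equation \eqref{eq:l2} also holds for $\E\|s\|_2^2$.
\item \textbf{For convergence speed,} fix $\epsilon,\eta\in(0,1)$ and assume also that $d\le n^{1-\eta}$.
\begin{enumerate}
\item If $\beta\le(1-\epsilon)\bs$, then $\max_k|\lambda_k(T)-\lambda_k(T^*)|\to0$ in probability.
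\item If $\beta\ge(1+\epsilon)\bs$, then $\lambda_2(T)\ge1-d^{-c}$ with high probability, for some $c=c(\epsilon,\eta)>0$.
\end{enumerate}
For every $\alpha$, the expected network satisfies $\Lambda(T^*)\le1-K^{-2}$.
\end{enumerate}
\end{theorem}

\paragraph{Sketch of Proof} The full proofs are in Appendices~\ref{app:prelim} and~\ref{app:main}. Here we only explain where the thresholds come from. A favored agent has weight roughly $e^{\beta\xi}$, where her standardized degree $\xi$ is nearly normal. A typical neighborhood therefore has total weight about $de^{\beta^2/2}$, while the heaviest agent has weight about $e^{\beta\sqrt{2\log n}}$. These are equal at $\beta=\bs$. Beyond that point, the neighbors of a heavy agent listen almost only to her, and she listens only to them. Below it, we show that the noise $A-R$ is negligible even after it is rescaled by the weights, which depend on that same noise.

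Influence is carried by links. There are about $nd$ of them, with weights roughly $e^{\beta(\xi_i+\xi_j)}$. Counting links shows that $\sum_is_i\xi_i$ is close to $\min\{\beta,\bw\}$. Deleting one link at a time shows that its expectation is close to $\beta(1-2\E\|s\|_2^2)$. Comparing the two gives \eqref{eq:l2}.

\section{Applications}\label{sec:app}

Assumptions~\ref{ass:comp}--\ref{ass:block} are in force throughout this section.

\subsection{Wisdom of the Crowd}

Let the initial beliefs be i.i.d.\ and independent of the network, with a fixed law of mean $\theta$ and variance $\sigma^2\in(0,\infty)$. As in \citet{gj10}, society is \emph{wise} if $b_\infty\to\theta$ in probability. The probability is over both the signals and the network.

\begin{proposition}[Threshold for Wisdom]\label{prop:wisdom}
Beliefs converge to $b_\infty=s^\top b_0$ with high probability, and
\[
\E(b_\infty-\theta)^2=\frac{\sigma^2}{2}\Bigl(1-\frac{\bw}{\beta}\Bigr)_++o(1).
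\]
Society is wise if and only if $\limsup_n\beta/\bw\le1$.
\end{proposition}

Thus wisdom can fail without a small group of prominent agents, and it can fail under resistance to popularity. When $\beta/\bw\to\infty$, the consensus is only as accurate as the average of two signals. In contrast, \citet{cheng} find wisdom in the expected network as $\alpha\to-\infty$. Proposition~\ref{prop:wisdom} says how fast $\alpha$ may diverge, under our assumptions, for that conclusion to carry over to the realized network.

\subsection{Wisdom Versus Convergence Speed}

\begin{proposition}[Order of the Thresholds]\label{prop:order}
If $d\le n^{1-\eta}$, then $\bs\le(1-\sqrt\eta)^{1/2}\bw$, and learning outcomes are as in Table~\ref{tab:phases}.
\end{proposition}

\begin{example}
Take one group with $d=n^{3/4}$. The expected network has uniform influences and reaches consensus in one step, whatever $\alpha$ is. In the realized network, influences stop being nearly uniform when $|\alpha|$ is of order $\sqrt d$. Convergence becomes slow at $|\alpha|\sim\sqrt{(d\log n)/2}$, and wisdom is lost at $|\alpha|\sim\sqrt{(7d\log n)/4}$.
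\end{example}

\section{Discussion on the Assumptions}

Theorem~\ref{thm:fixed} covers every density allowed by \citet{cheng}. Theorem~\ref{thm:main} does not cover $d$ of order $\log n$, where extreme degrees are not governed by Gaussian tails. It also excludes $d$ of order $n$, where groups with equal expected degrees can have different degree variances. Its second part leaves open the range $d=n^{1-o(1)}$ and the window $\beta\sim\bs$.

The size of the favored group matters as well. The fast but unwise societies of \citet{cheng} have a bounded number of high-degree agents and $\alpha>0$, so they lie outside Assumption~\ref{ass:block}. Finally, we treat only the power weights of their main theorem, and not the more general weights in their appendix.

\section{Concluding Remarks}

In the block models studied here, the expected network remains a reliable guide even when the degree dependence diverges, provided that it diverges slowly enough. Its predictions for influence, speed, and wisdom each fail at an explicit scale. Past the speed threshold, chance variation in degrees creates nearly closed circles of listeners, even in a society with a single group. Finding the limiting law of the spectral gap inside the critical window is a natural next question.

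\appendix
\numberwithin{equation}{section}

\section{Proof Preliminaries}\label{app:prelim}

Write $\ell=\log n$. Positive constants $c,C$ do not depend on $n$ and may change between lines. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Terms written $o(\cdot)$ are bounded by deterministic sequences, uniformly over agents.

\subsection{Symmetrization and Two Matrix Inequalities}

Let $B$ be a nonnegative symmetric matrix with no zero row, and let $w$ be a positive vector. Define
\[
M(B,w)_{ij}=\frac{B_{ij}\sqrt{w_iw_j}}{\sqrt{(Bw)_i(Bw)_j}}.
\]
Conjugation by $\diag(\sqrt{w_i(Bw)_i})$ turns the matrix $(B_{ij}w_j/(Bw)_i)$ into $M(B,w)$. So $T$ is similar to $M(A,w)$ when $w_i\propto d_i^\alpha$, and $T^*$ is similar to $M(R,w^*)$ when $w_i^*\propto\delta_i^\alpha$.

Theorem~5.2 of \citet{lr} states that if $n\max_{i,j}\E A_{ij}\le D$ and $D\ge c\log n$, then for every $r>0$ we have $\|A-\E A\|\le C(r,c)\sqrt D$ with probability at least $1-n^{-r}$. Since $\|R-\E A\|\le1$, in both of our theorems
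\begin{equation}\label{eq:LR}
\|A-R\|\le C\sqrt d\quad\text{with probability at least }1-n^{-r},\text{ for any fixed }r.
\end{equation}
The matrix Bernstein inequality \citep[Theorem~1.4]{tropp} concerns independent, centered, symmetric $n\times n$ matrices $X_k$ with $\|X_k\|\le a$ and $\|\sum_k\E X_k^2\|\le v$. It gives
\begin{equation}\label{eq:MB}
\p\Bigl(\Bigl\|\sum_kX_k\Bigr\|\ge t\Bigr)\le2n\exp\Bigl(-\frac{t^2}{2v+2at/3}\Bigr).
\end{equation}

\subsection{Degrees and Weights}

The rest of this appendix works under Assumptions~\ref{ass:comp}--\ref{ass:block}. Let $\varsigma=1$ if $\alpha\ge0$ and $\varsigma=-1$ otherwise. Put
\[
x_i=\varsigma\sqrt{d_*}\log\frac{d_i}{d_*},\qquad g_i=\Bigl|\log\frac{\delta_i}{d_*}\Bigr|,\qquad \mu=e^{\beta^2/2},
\]
and normalize the weights as
\[
w_i=(d_i/d_*)^\alpha=e^{\beta x_i},\qquad w_i^*=(\delta_i/d_*)^\alpha=e^{-|\alpha|g_i}.
\]
Let $Z=w^\top Aw$ and $Z^*=w^{*\top}Rw^*$, so that $s_i=w_i(Aw)_i/Z$. Since $w_i^*\le1$, with equality on $G_*$, we have uniformly in $\alpha$
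\begin{equation}\label{eq:expected}
\sum_iw_i^*\asymp n,\qquad (Rw^*)_i\asymp d,\qquad Z^*\asymp nd,\qquad \max_is_i^*\le C/n.
\end{equation}

For a set $S$ of agents, define
\[
\xi_i^S=\frac{\varsigma}{\sqrt{\delta_i}}\sum_{j\notin S\cup\{i\}}(A_{ij}-R_{ij}),\qquad \xi_i=\xi_i^\emptyset .
\]
The variables $(\xi_i^S)_{i\in S}$ are independent of one another and of the links inside $S$. We often use sets of size about $n/J$, where $J=\lceil\log(d/\ell)\rceil$. Note that $J\to\infty$, $J=d^{o(1)}$, and $d/J\gg\ell$.

\begin{lemma}\label{lem:deg}
Let $S$ be deterministic with $|S|=o(n)$, and let $\mathcal E=\{\max_i|\xi_i|\le6\sqrt\ell\}$.
\begin{enumerate}
\item[(a)] For $|t|\le\sqrt d$, $\log\E e^{t\xi_i^S}=\frac{t^2}{2}\Var\xi_i^S+O(|t|^3/\sqrt d)$. Also $1-C(d+|S|)/n\le\Var\xi_i^S\le1$.
\item[(b)] $\xi_i^S$ is asymptotically standard normal. If $t\asymp\sqrt\ell$, then $\p(\pm\xi_i^S\ge t)=e^{-t^2/2+o(\ell)}$. In particular, $\p(\mathcal E)\ge1-n^{-10}$ for large $n$.
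\item[(c)] With probability at least $1-n^{-10}$,
\[
\max_i|\xi_i-\xi_i^S|\le C\bigl(\sqrt{\ell|S|/n}+\ell/\sqrt d\bigr)=o(\sqrt\ell).
\]
\item[(d)] On $\mathcal E$ we have $d_i=(1+o(1))\delta_i$ and
\begin{equation}\label{eq:x}
x_i=-\sqrt{d_*}\,g_i+\sqrt{d_*/\delta_i}\;\xi_i+O\bigl((1+\xi_i^2)/\sqrt d\bigr).
\end{equation}
Hence $x_i\le C|\xi_i|+o(1)$ and $x_i\le\xi_i+o(\sqrt\ell)$ for all $i$, and $x_i=\xi_i+o(\sqrt\ell)$ for $i\in G_*$.
\item[(e)] If each $f_i$ is a function of the $i$th row of $A$, then $\Var\sum_if_i\le2\sum_i\Var f_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|u|\le1$,
\[
\log\E e^{u(A_{ij}-R_{ij})}=\tfrac12u^2R_{ij}(1-R_{ij})+O(R_{ij}|u|^3).
\]
Summing over $j$ and using Assumption~\ref{ass:comp} gives (a). By (a), for each fixed real $u$, both $\log\E e^{u\xi_i^S}$ and $\ell^{-1}\log\E e^{u\sqrt\ell\,\xi_i^S}$ tend to $u^2/2$. The first limit gives normality. The second gives the tails, by the G\"artner--Ellis theorem \citep[Theorem~2.3.6]{dz}. Part (c) is the scalar Bernstein inequality with a union bound.

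Equation \eqref{eq:x} is the Taylor expansion of $\log(d_i/\delta_i)$. The bound $x_i\le\xi_i+o(\sqrt\ell)$ follows because $|\sqrt{d_*/\delta_i}-1|\,|\xi_i|\le Cg_i\sqrt\ell\le\sqrt{d_*}\,g_i$. The other two consequences are immediate.

For (e), put $h_{ij}=\Var\E[f_i\mid A_{ij}]$. Given $A_{ij}$, the variables $f_i$ and $f_j$ are independent, so their unconditional covariance is at most $(h_{ij}+h_{ji})/2$. Bessel's inequality gives $\sum_jh_{ij}\le\Var f_i$.
\end{proof}

The next lemma shows that degree fluctuations inflate all group weights by the same factor.

\begin{lemma}\label{lem:totals}
Suppose that $\beta^2\le2(1-\epsilon)\log d$ for a fixed $\epsilon\in(0,1)$, and that $\beta^2d/n\to0$. Put $\beta_i=|\alpha|/\sqrt{\delta_i}$ and $Y_i=w_i^*e^{\beta_i\xi_i}/\mu$. Then $\E Y_i^2\le C\mu^2$,
\[
\sum_i|w_i/\mu-Y_i|=o_{\p}(n),\qquad\text{and}\qquad\sum_{i\in G_k}(Y_i-w_i^*)=o_{\p}(n)\quad\text{for each }k.
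\]
\end{lemma}

\begin{proof}
We have $\beta_i^2-\beta^2=O(\beta^2g_i)=o(|\alpha|g_i)$ and $\beta^3/\sqrt d\to0$. So Lemma~\ref{lem:deg}(a) gives, for fixed $q\in[1,2]$,
\[
\E Y_i^q=(1+o(1))\,(w_i^*)^{q+o(1)}\mu^{q^2-q}.
\]
Taking $q=2$ gives the second moment, and $q=1$ gives $\E Y_i=w_i^*+o(1)$. Since $\mu\le d^{1-\epsilon}$, taking $q=1+\epsilon$ gives
\[
\E(Y_i-d)_+\le d^{-\epsilon}\,\E Y_i^{1+\epsilon}\le2d^{-\epsilon^3}\to0.
\]
By Lemma~\ref{lem:deg}(e), the variance of $\sum_{i\in G_k}\min\{Y_i,d\}$ is at most $Cnd=o(n^2)$. This proves the last claim.

For the remaining claim, work on $\mathcal E$. If $|\xi_i|\le d^{1/8}$, then \eqref{eq:x} gives $w_i/\mu=(1+o(1))Y_i$. Otherwise both terms are at most $e^{C\beta|\xi_i|}$. By Cauchy--Schwarz and Lemma~\ref{lem:deg}(a),
\[
\E\bigl[e^{C\beta|\xi_i|};\,|\xi_i|>d^{1/8}\bigr]\le d^{C}e^{-cd^{1/4}}\to0.\qedhere
\]
\end{proof}

\section{Proofs of Results in Section~\ref{sec:results}}\label{app:main}

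\subsection{Proof of Theorem~\ref{thm:fixed}}

Fix $r'\in(r,c_0-1)$ and put $\rho=1/d+\sqrt{\ell/(nd)}$. Chernoff's bound gives
\[
\p(d_i\le\kappa\,\E d_i)\le e^{-(1-\kappa+\kappa\log\kappa)\E d_i}\le n^{-1-r'}
\]
for a small constant $\kappa$ and large $n$. Together with the upper-tail Chernoff bound and \eqref{eq:LR}, this shows that the event
\[
\mathcal G=\{cd\le d_i\le Cd\text{ for all }i,\ \ \|A-R\|\le C\sqrt d\}
\]
has probability at least $1-3n^{-r'}$.

Call a pair $(f,f^*)$, consisting of a random and a deterministic vector, \emph{regular} if
\begin{enumerate}
\item[(i)] on $\mathcal G$, $\|f\|_\infty+\|f^*\|_\infty\le C$ and $\|f-f^*\|_2^2\le Cn/d$;
\item[(ii)] $\p(\mathcal G\cap\{|a^\top(f-f^*)|>Cn\rho\})\le Cn^{-r'}$ for each deterministic $a$ with $\|a\|_\infty\le1$.
\end{enumerate}
Regularity is preserved by coordinatewise products. It is also preserved by bounded real powers when the entries are bounded below by a positive constant. Indeed, in a Taylor expansion the linear terms have bounded deterministic coefficients, and the remainders sum to $O(n/d)$.

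If $(f,f^*)$ is regular, then so is $(Af/d,Rf^*/d)$. To see this, write
\[
Af-Rf^*=(A-R)f^*+R(f-f^*)+(A-R)(f-f^*).
\]
Property (i) follows from $\mathcal G$ and $\|R\|\le Kd$. For (ii), multiply each term by $a^\top/d$. The first becomes at most $C(\sqrt{nd\ell}+d)/d\le Cn\rho$ with the required probability, by Bernstein's inequality; the summand $d$ accounts for the diagonal of $R$. The second is covered by (ii) for $f$, because $\|Ra/d\|_\infty\le K$. The third is at most $Cn/d$ on $\mathcal G$.

Starting from $(\one,\one)$, we conclude that the vectors
\[
w=(A\one/d)^\alpha,\qquad h=Aw/d,\qquad wh,\qquad z=\sqrt{w/h}
\]
form regular pairs with their starred versions. All their entries lie in $[c,C]$ on $\mathcal G$. Since $s=wh/\sum_iw_ih_i$, we get $\|s-s^*\|_2\le C\|wh-w^*h^*\|_2/n\le C/\sqrt{nd}$.

The matrices $M=M(A,w)$ and $M^*=M(R,w^*)$ have entries $z_iA_{ij}z_j/d$ and $z_i^*R_{ij}z_j^*/d$. Hence, on $\mathcal G$,
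\begin{equation}\label{eq:MM}
\|M-M^*\|\le\frac{C\|A-R\|}{d}+\frac Kn\|zz^\top-z^*z^{*\top}\|_F\le\frac{C}{\sqrt d}.
\end{equation}
Weyl's inequality gives the bound for all eigenvalues.

It remains to prove the refined bound. Since $|M^*_{ij}|\le C/n$, at most $C$ eigenvalues of $M^*$ exceed $\lambda_0/4$, and their unit eigenvectors have entries $O(n^{-1/2})$. Some subinterval of $[\lambda_0/4,\lambda_0/2]$ of constant length $2c$ therefore contains no eigenvalue of $M^*$. Let $V$ be the span of the eigenvectors whose eigenvalues lie above it. With respect to $V\oplus V^\perp$, write
\[
M=\begin{pmatrix}H_1&F\\F^\top&H_2\end{pmatrix},\qquad M^*=\begin{pmatrix}H_1^*&0\\0&H_2^*\end{pmatrix}.
\]
For two of these eigenvectors $v,v'$, the vector $M(\sqrt n\,v')$ forms a regular pair with $M^*(\sqrt n\,v')$. Testing against $\sqrt n\,v$ gives $|v^\top(M-M^*)v'|\le C\rho$. So $\|H_1-H_1^*\|\le C\rho$ outside an event of probability $Cn^{-r'}$.

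By \eqref{eq:MM}, $\|F\|^2\le C/d$ and $\lambda_{\min}(H_1)\ge\lambda_{\max}(H_2)+c$. The inequality $2x^\top Fy\le\|F\|^2\|x\|_2^2/c+c\|y\|_2^2$ shows that $M\preceq\diag(H_1+c^{-1}\|F\|^2I,\;H_2+cI)$. Together with interlacing, this gives the standard quadratic residual bound
\[
0\le\lambda_k(M)-\lambda_k(H_1)\le C/d\qquad(k\le\dim V).
\]
Thus $|\lambda_k(T)-\lambda_k(T^*)|\le C\rho$ whenever $\lambda_k(T^*)\ge\lambda_0/2$. The same argument applied to $-M$ covers $\lambda_k(T^*)\le-\lambda_0/2$. By \eqref{eq:MM}, the remaining eigenvalues do not affect $\Lambda(T)$ when $\Lambda(T^*)\ge\lambda_0$. The total failure probability is $O(n^{-r'})$, which is less than $n^{-r}$ for large $n$. \qed

\begin{remark}[Optimality]\label{rem:optimal}
Take one group, under Assumption~\ref{ass:dens}. Then $\Lambda(T^*)=0$, while $\sum_k\lambda_k(T)^2=\|M\|_F^2\ge cn/d$ on $\mathcal G$. Hence $\Lambda(T)\ge c/\sqrt d$. At $\alpha=0$ we have $s_i=d_i/\sum_jd_j$. By Lemma~\ref{lem:deg}(b,e), with high probability positive fractions of the agents have $\xi_i>1$ and $\xi_i<-1$, so $\|s-s^*\|_2\ge c/\sqrt{nd}$. If instead $d=c_0\log n$ with $c_0<1$, it is classical that isolated agents exist with high probability, and then $\Lambda(T)=1$.
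\end{remark}

\subsection{Proof of the First Part of Theorem~\ref{thm:main}}

For both parts of the theorem, it suffices to prove each limit along a further subsequence of an arbitrary subsequence. We therefore assume that $\varsigma$ is constant and that $\beta$, $\beta/\sqrt\ell$, and $(\log d)/\ell$ converge in $[0,\infty]$.

\subsubsection{Proof of Equation \eqref{eq:l1}}

\paragraph{Bounded $\beta$} Lemma~\ref{lem:deg}(a,d) gives $\|w\|_2^2=O_{\p}(n)$. By \eqref{eq:LR},
\[
\sum_iw_i|(Aw)_i-(Rw)_i|\le\|A-R\|\,\|w\|_2^2=o_{\p}(nd).
\]
By Lemma~\ref{lem:totals}, $(Rw)_i=\mu(Rw^*)_i+o_{\p}(d)$ uniformly in $i$. The same lemma then yields
\[
\sum_i\bigl|w_i(Aw)_i/\mu^2-Y_i(Rw^*)_i\bigr|=o_{\p}(nd),\qquad\sum_iY_i(Rw^*)_i=Z^*+o_{\p}(nd).
\]
Consequently,
\[
\|s-s^*\|_1=\sum_i\frac{(Rw^*)_i}{Z^*}\,|Y_i-w_i^*|+o_{\p}(1).
\]
The sum has variance $O(1/n)$, by \eqref{eq:expected} and Lemma~\ref{lem:deg}(e). To find its mean, note that $w_i^*|\beta_i-\beta|\le C\beta g_ie^{-\beta\sqrt{d_*}g_i}\le C/\sqrt d$. Asymptotic normality and bounded exponential moments give
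\[
\E|Y_i-w_i^*|=w_i^*\,\E\bigl|e^{\beta\mathcal N-\beta^2/2}-1\bigr|+o(1)=w_i^*\bigl(4\Phi(\beta/2)-2\bigr)+o(1),
\]
where $\mathcal N$ is standard normal. Summing proves \eqref{eq:l1}.

\paragraph{Diverging $\beta$} Fix $h\ge1$ and let $V_h=\{i:x_i\le h\}$. By \eqref{eq:expected}, Lemma~\ref{lem:deg}(d), and Chebyshev's inequality, $\E[\sum_{i\notin V_h}s_i^*;\,\mathcal E]\le C/h^2$. Since $h$ is arbitrary, $\|s-s^*\|_1\to2$ will follow once we show that $\sum_{i\in V_h}s_i\to0$ in probability.

By Lemma~\ref{lem:deg}(b,e), with high probability at least $c_hn$ agents $k\in G_*$ have $\xi_k\in[h+3,h+4]$. All of them except possibly $j$ belong to
\[
U_j=\{k\in G_*\setminus\{j\}:\xi_k^{\{j\}}\in[h+2,h+5]\},
\]
a set independent of the $j$th row of $A$. By Chernoff's bound and $d\gg\ell$, with high probability every $j$ has at least $c_h'd$ neighbors in $U_j$. These neighbors have $x_k\ge h+1$ by \eqref{eq:x}. Hence
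\[
Z\ge c_h'd\,e^{\beta(h+1)}\sum_jw_j,\qquad\text{while}\qquad\sum_{i\in V_h}w_i(Aw)_i\le e^{\beta h}\sum_jd_jw_j\le Cd\,e^{\beta h}\sum_jw_j .
\]
The ratio is $O(e^{-\beta})$, as required. \qed

\subsubsection{Proof of Equation \eqref{eq:l2}}

By \eqref{eq:expected}, $\|s^*\|_2\to0$, so it suffices to compute $\E\|s\|_2^2$. Put $\pi_{ij}=A_{ij}w_iw_j/Z$. Then $\sum_{i,j}\pi_{ij}=1$ and $s_i=\sum_j\pi_{ij}\le1/2$. We evaluate $\E\sum_is_i(d_i-\delta_i)$ in two ways.

\begin{lemma}[Deleting a Link]\label{lem:ibp}
If $|\alpha|\to\infty$ and $|\alpha|/d\to0$, then
\[
\E\sum_is_i(d_i-\delta_i)=\alpha\bigl(1-2\E\|s\|_2^2+o(1)\bigr).
\]
\end{lemma}

\begin{proof}
Let $s^{(ij)}$ be the influence vector of the network with the link $ij$ removed. Conditioning on all other links gives, for $i\ne j$,
\begin{equation}\label{eq:ibp}
\E[s_i(A_{ij}-R_{ij})]=(1-R_{ij})\,\E\bigl[A_{ij}(s_i-s_i^{(ij)})\bigr].
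\end{equation}
Work on $\mathcal E$, and suppose that $A_{ij}=1$. Removing the link multiplies $w_i$ by $1-a_i$, where
\[
a_i=1-(1-1/d_i)^\alpha=(1+o(1))\,\alpha/d_i .
\]
It multiplies $w_j$ by $1-a_j$ and leaves the other weights unchanged. Therefore
\[
s_i^{(ij)}=\frac{(1-a_i)(s_i-\pi_{ij})}{1-2\pi_{ij}-2a_i(s_i-\pi_{ij})-2a_j(s_j-\pi_{ij})}.
\]
Put $a=|\alpha|/d$. If $\pi_{ij}\le1/4$, the denominator is at least $1/3$ and equals $1+O(\pi_{ij}+a)$. Subtracting from $s_i$ gives
\[
s_i-s_i^{(ij)}=a_is_i(1-2s_i)+O(\pi_{ij}+as_is_j+a^2s_i).
\]
If $\pi_{ij}>1/4$, this estimate holds trivially.

Now sum \eqref{eq:ibp} over ordered pairs, using $1-R_{ij}=1+o(1)$. On $\mathcal E$, the main terms add up to $\alpha(1-2\|s\|_2^2+o(1))$, and the errors to $O(1+a+a^2d)=o(|\alpha|)$. The complement of $\mathcal E$ contributes $O(n^{-8})$. Replacing $\E d_i$ by $\delta_i$ changes the left side by at most $1$.
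\end{proof}

\begin{lemma}[Counting Links]\label{lem:count}
If $\beta/\bw\to b\in(0,\infty)$, then
\[
\E\sum_is_i(d_i-\delta_i)=\alpha\bigl(\min\{1,1/b\}+o(1)\bigr).
\]
\end{lemma}

\begin{proof}
Let $L=\log(nd)$, so that $\ell\le L\le2\ell$. Put
\[
y_{ij}=\frac{\xi_i+\xi_j}{2\sqrt L},\qquad\phi(y)=1-y^2+2by,\qquad y_0=\min\{b,1\}.
\]
The unique maximizer of $\phi$ on $[0,1]$ is $y_0$.

We first bound $Z$ from below. Fix $y\in(0,1)$ and $S\subset G_*$ with $|S|=\lfloor n/J\rfloor$. The size of $S^+=\{i\in S:\xi_i^S\ge y\sqrt L\}$ is binomial with mean $ne^{-y^2L/2+o(L)}\to\infty$. The links inside $S$ are independent of $S^+$. So with high probability $S^+$ spans at least $e^{(1-y^2)L-o(L)}$ links. By Lemma~\ref{lem:deg}(c,d), each of them has $w_iw_j\ge e^{2byL-o(L)}$. Letting $y\to y_0$ shows that, with high probability,
\begin{equation}\label{eq:Zlow}
Z\ge e^{\phi(y_0)L-o(L)}.
\end{equation}

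Next, $A_{ij}$, $\xi_i^{\{j\}}$, and $\xi_j^{\{i\}}$ are independent. Lemma~\ref{lem:deg}(a) and Chernoff's method give, for each fixed $y\ge0$,
\[
\E\,\#\{(i,j):A_{ij}=1,\ y_{ij}\ge y\}\le e^{(1-y^2)L+o(L)}.
\]
On $\mathcal E$ we also have $w_iw_j\le e^{2by_{ij}L+o(L)}$. Fix $\kappa\in(0,y_0)$ and $\kappa'>0$. By Markov's inequality, each of the following holds with high probability:
\begin{itemize}
\item no link has $y_{ij}\ge1+\kappa$;
\item the links with $y_{ij}\le0$ contribute at most $e^{\phi(0)L+o(L)}$ to $Z$;
\item for a fixed $y\ge0$, the links with $y_{ij}\in[y,y+\kappa']$ contribute at most $e^{(\phi(y)+2b\kappa')L+o(L)}$.
\end{itemize}
On $[0,y_0-\kappa]\cup[y_0+\kappa,1+\kappa)$, the supremum of $\phi$ is strictly less than $\phi(y_0)$; the second interval is empty if $y_0=1$. Cover this set by finitely many intervals of small length $\kappa'$, and compare with \eqref{eq:Zlow}. It follows that $\pi$ gives mass $o_{\p}(1)$ to the links with $|y_{ij}-y_0|\ge\kappa$. Since $|y_{ij}|\le6$ on $\mathcal E$,
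\[
\sum_is_i\xi_i=\sqrt L\sum_{i,j}\pi_{ij}y_{ij}=\sqrt L\,(y_0+o_{\p}(1)).
\]

Finally, on $\mathcal E$ all weights are at most $n^C$. By \eqref{eq:x}, agents with $g_i\ge(\ell/d)^{1/4}$ have weights at most $\exp(-c\ell(d/\ell)^{1/4})$. Their total influence is $o_{\p}(1)$, by \eqref{eq:Zlow}. All other agents have $\delta_i=(1+o(1))d_*$. Since $d_i-\delta_i=\varsigma\sqrt{\delta_i}\,\xi_i+O(1)$,
\[
\sum_is_i(d_i-\delta_i)=\varsigma\sqrt{d_*L}\,(y_0+o_{\p}(1))=\alpha\,(y_0/b+o_{\p}(1)).
\]
The left side is $O(|\alpha|)$ on $\mathcal E$ and is always at most $n$ in absolute value, so we may take expectations.
\end{proof}

Let $b=\lim\beta/\bw$. If $0<b<\infty$, the two lemmas give $1-2\E\|s\|_2^2\to\min\{1,1/b\}$, which is \eqref{eq:l2}.

If $b=0$, then on $\mathcal E$ all weights are at most $n^{o(1)}$, and those in $G_*$ are at least $n^{-o(1)}$. With high probability $G_*$ spans at least $cnd$ links. Hence $\|s\|_2^2\le\max_is_i\le n^{-1+o(1)}$ with high probability.

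If $b=\infty$, first consider the exponent $\alpha'=\varsigma\min\{|\alpha|,d^{3/4}\ell^{1/4}\}$, for which $\sqrt{d\ell}\ll|\alpha'|\ll d$. At this exponent, the left side in Lemma~\ref{lem:ibp} is $O(\sqrt{d\ell})=o(|\alpha'|)$. So $\E\sum_is_i(\frac12-s_i)\to0$. The terms are nonnegative, so there are two agents $i,j$ with influences $\frac12-o_{\p}(1)$. For this pair,
\[
\pi_{ij}\ge s_i-\sum_{k\ne i,j}s_k=\tfrac12-o_{\p}(1).
\]
For a fixed network and a fixed sign of the exponent, $\max_{i,j}\pi_{ij}$ is nondecreasing in $|\alpha|$, because the ratio of each link's weight to the largest link weight is nonincreasing. Thus, at the original exponent,
\[
\tfrac12\ge\|s\|_2^2\ge2\max_{i,j}\pi_{ij}^2=\tfrac12-o_{\p}(1).
\]
This completes the proof of \eqref{eq:l2}. \qed

\subsection{Proof of the Second Part of Theorem~\ref{thm:main}}

For every $\alpha$, we have $T^*_{ij}\ge K^{-2}w_j^*/\sum_kw_k^*$. Hence $T^*$ contracts $\max_iu_i-\min_iu_i$ by a factor $1-K^{-2}$ for every vector $u$, and
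\begin{equation}\label{eq:doeblin}
\Lambda(T^*)\le1-K^{-2}.
\end{equation}
Define $\psi(u)=u\sqrt{2\ell}-u^2/2$, which increases on $[0,\sqrt{2\ell}]$. From \eqref{eq:thresholds},
\begin{equation}\label{eq:bs}
\psi(\bs)=\log d,\qquad \log d\le\bs\sqrt{2\ell}\le2\log d,\qquad\bs^2\le2\log d.
\end{equation}
In particular, if $u=O(\bs)$, then changing $x$ by $o(\sqrt\ell)$ changes $e^{ux}$ by a factor $d^{o(1)}$. We use this repeatedly.

\subsubsection{Below the Threshold}

Let $\beta\le(1-\epsilon)\bs$. We may assume that $\epsilon\le1/2$, and we put $\kappa=\epsilon^2$. Since
\[
(1-\kappa)\psi(\bs)-\psi((1-\epsilon)\bs)=\epsilon(1-\epsilon)\bs(\sqrt{2\ell}-\bs)\ge0,
\]
Equation \eqref{eq:bs} gives
\begin{equation}\label{eq:sub}
e^{\beta\sqrt{2\ell}}\le\mu d^{1-\kappa},\qquad\mu\le d^{1-\epsilon}.
\end{equation}
As $d\le n^{1-\eta}$, Lemma~\ref{lem:totals} applies. Let $W=\diag(w)$ and $N=W^{1/2}(A-R)W^{1/2}$.

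\begin{lemma}\label{lem:noise}
With high probability, $\|N\|\le\mu d^{1-\kappa/4+o(1)}$.
\end{lemma}

\begin{proof}
Divide the agents into $J$ deterministic parts of nearly equal size. Then $\|N\|\le J^2\max_S\|N_{SS}\|$, where $S$ ranges over unions of two parts. For such an $S$, let $v_i=e^{\beta\xi_i^S}$ for $i\in S$, and let $V=\diag(v)$.

By Lemma~\ref{lem:deg}(a,b) and Markov's inequality, with high probability $\max_i\xi_i\le(1+o(1))\sqrt{2\ell}$ and $\sum_ie^{\beta\xi_i}\le n\mu d^{o(1)}$. Lemma~\ref{lem:deg}(c,d) and \eqref{eq:sub} then show that with high probability, simultaneously for all $S$, we have $w_i\le d^{o(1)}v_i$ on $S$ and
\begin{equation}\label{eq:v}
\max_{i\in S}v_i\le\mu d^{1-\kappa+o(1)},\qquad\sum_{i\in S}v_i\le n\mu d^{o(1)}.
\end{equation}
So it suffices to bound $\widetilde N=V^{1/2}(A-R)_{SS}V^{1/2}$ on the event \eqref{eq:v}, with failure probability $O(n^{-c})$ for each $S$. Recall that $v$ is independent of $A_{SS}$.

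\emph{Case 1: $\lim(\log d)/\ell>0$.} Condition on $v$ and apply \eqref{eq:MB} to the off-diagonal part of $\widetilde N$, with one summand for each pair. The summands and the diagonal part have norm at most $\max_iv_i$. The variance parameter is at most
\[
(Kd/n)\max_iv_i\sum_jv_j\le\mu^2d^{2-\kappa+o(1)}.
\]
Since $\ell=d^{o(1)}$, we get $\|\widetilde N\|\le\mu d^{1-\kappa/2+o(1)}$ with conditional probability at least $1-1/n$.

\emph{Case 2: $d=n^{o(1)}$.} Here $\mu=d^{o(1)}$, by \eqref{eq:bs}. Let $H=\{i\in S:v_i>d^{\kappa/2}\}$ and $H'=S\setminus H$. By \eqref{eq:bs}, membership in $H$ requires $\xi_i^S\ge\kappa\sqrt{2\ell}/4$, which has probability $n^{-\kappa^2/16+o(1)}$. Thus $|H|\le n^{1-\kappa^2/20}$ with probability $1-O(n^{-c})$.

Given such a $v$, the probability that some member of $H$ has at least $h$ neighbors in $H$ is at most $n(Kdn^{-\kappa^2/20})^h$. This is at most $1/n$ for a large constant $h$. Outside that event, row sums give $\|(A-R)_{HH}\|\le h+1$. Using \eqref{eq:LR} for the other blocks, we obtain
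\[
\|\widetilde N_{HH}\|\le d^{1-\kappa+o(1)},\qquad
\|\widetilde N_{HH'}\|\le\bigl(d^{1-\kappa+o(1)}\,d^{\kappa/2}\,d\bigr)^{1/2},\qquad
\|\widetilde N_{H'H'}\|\le Cd^{(1+\kappa)/2}.
\]
Each is at most $d^{1-\kappa/4+o(1)}$.
\end{proof}

\begin{lemma}\label{lem:rows}
With high probability, $\min_j(Aw)_j\ge\mu d^{1-o(1)}$.
\end{lemma}

\begin{proof}
Let $b=\lim\beta/\sqrt\ell$, and fix $S\subset G_*$ with $|S|=\lfloor n/J\rfloor$. For each $j$, let $X_j$ count the agents $k\in S\setminus\{j\}$ with $A_{jk}=1$ and $\xi_k^{S\cup\{j\}}\ge b\sqrt\ell$. This is a sum of independent indicators.

If $b=0$, then Lemma~\ref{lem:deg}(b) gives $\E X_j\ge cd/J$. If $b>0$, then $\log d\asymp\ell$ by \eqref{eq:bs}, and the same lemma gives $\E X_j\ge d^{1-o(1)}/\mu\ge d^{\epsilon-o(1)}$. In both cases $\E X_j\ge d^{1-o(1)}/\mu$ and $\E X_j\gg\ell$. By Chernoff's bound, with high probability $X_j\ge\frac12\E X_j$ for every $j$. By Lemma~\ref{lem:deg}(c,d), each counted agent has $x_k\ge\beta-o(\sqrt\ell)$, and hence $w_k\ge\mu^2d^{-o(1)}$.
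\end{proof}

We now compare $M(A,w)$ with $M(R,w)$, keeping the realized weights in both. Put $D_i=(Aw)_i$ and $\bar D_i=(Rw)_i$, and let $\Delta$ be the smallest of these $2n$ numbers. By Lemmas~\ref{lem:totals} and~\ref{lem:rows}, with high probability $\sum_iw_i\asymp n\mu$ and $\Delta\ge\mu d^{1-o(1)}$. The $(i,j)$ entry of $M(A,w)-M(R,w)$ is
\[
\frac{N_{ij}}{\sqrt{D_iD_j}}+R_{ij}\sqrt{w_iw_j}\,\bigl((D_iD_j)^{-1/2}-(\bar D_i\bar D_j)^{-1/2}\bigr).
\]
The last bracket is at most $(|D_i-\bar D_i|+|D_j-\bar D_j|)/(2\Delta^2)$ in absolute value. Moreover,
\[
\sum_iw_i(D_i-\bar D_i)^2=\|NW^{1/2}\one\|_2^2\le\|N\|^2\sum_iw_i .
\]
We bound the first matrix in operator norm and the second in Frobenius norm. By Lemma~\ref{lem:noise}, with high probability,
\begin{equation}\label{eq:frozen}
\|M(A,w)-M(R,w)\|\le\frac{\|N\|}{\Delta}+\frac{Kd}{n}\,\frac{\|N\|\sum_iw_i}{\Delta^2}\le d^{-\kappa/4+o(1)}.
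\end{equation}

Let $P=(p_{kl})$ and $z_k=\sum_{i\in G_k}w_i/(n\mu)$. The spectrum of $M(R,w)$ consists of $n-m$ zeros and the eigenvalues of the $m\times m$ matrix $M(nP/d,z)$. The same holds for $T^*$, with $z_k^*=\sum_{i\in G_k}w_i^*/n$. By Lemma~\ref{lem:totals}, $z-z^*\to0$ in probability. The entries of $M(B,z)$ are uniformly continuous on the compact set where $B_{kl}\in[1/K,K]$, $z\in[0,2]^m$, and $\sum_kz_k\ge1/(2K)$. So the two $m\times m$ matrices differ by $o_{\p}(1)$. Weyl's inequality and \eqref{eq:frozen} prove part 2(a). \qed

\subsubsection{Above the Threshold}

We find an agent whose opinion returns to her almost entirely after two rounds. Decreasing $\epsilon$ only strengthens the claim, so assume that $\epsilon\le\sqrt\eta/2$. Put
\[
\beta_0=(1+\epsilon)\bs\le\beta,\qquad c_1=\epsilon\sqrt\eta/2,\qquad t=(1-c_1/8)\sqrt{2\ell}.
\]
Since $\sqrt{2\ell}-\bs\ge\sqrt{2\eta\ell}$, we have $\psi'\ge\frac12\sqrt{2\eta\ell}$ on $[\bs,\beta_0]$. By \eqref{eq:bs}, $\psi(\beta_0)\ge(1+c_1)\log d$ and $\beta_0\sqrt{2\ell}\le4\log d$. Therefore
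\begin{equation}\label{eq:super}
\beta_0t-\beta_0^2/2\ge(1+c_1/2)\log d.
\end{equation}
Let $I=\{i\in G_*:t\le\xi_i\le6\sqrt\ell\}$.

\begin{lemma}\label{lem:trap}
Uniformly in $i\in G_*$, $\p\bigl(1-(T^2)_{ii}>d^{-c_1/4}\bigm| i\in I\bigr)\to0$.
\end{lemma}

\begin{proof}
Condition on any value of the $i$th row of $A$ for which $i\in I$. All probabilities in this proof are conditional. Let $\Gamma$ be the set of neighbors of $i$, and let $S=\Gamma\cup\{i\}$, so that $|S|\le Cd=o(n)$. For $k\ne i$, the conditioning fixes just one term of $\xi_k$, of size at most $d^{-1/2}$. Hence, by Lemma~\ref{lem:deg}(b--d), with high probability $\mathcal E$ holds and
\begin{equation}\label{eq:cond}
x_i\ge t-o(\sqrt\ell),\qquad x_k\le\xi_k^S+o(\sqrt\ell)\quad\text{for all }k\ne i.
\end{equation}

For $j\in\Gamma$, put $U_j=\sum_{k\ne i}A_{jk}e^{\beta_0(x_k-x_i)}$. As $\beta\ge\beta_0$,
\[
1-T_{ji}\le\min\Bigl\{1,\sum_{k\ne i}A_{jk}\frac{w_k}{w_i}\Bigr\}\le\min\{1,U_j^{\beta/\beta_0}\}\le U_j .
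\]
So \eqref{eq:cond} gives
\begin{equation}\label{eq:return}
1-(T^2)_{ii}=\sum_{j\in\Gamma}T_{ij}(1-T_{ji})\le d^{o(1)}e^{-\beta_0t}X,
\end{equation}
where
\[
X=\sum_{k\in\Gamma}e^{\beta_0\xi_k^S}+\sum_{j\in\Gamma}T_{ij}\sum_{k\notin S}A_{jk}e^{\beta_0\xi_k^S}.
\]

Each $\xi_k^S$ with $k\ne i$ is independent of row $i$. By Lemma~\ref{lem:deg}(a) and \eqref{eq:bs}, $\E e^{\beta_0\xi_k^S}\le2e^{\beta_0^2/2}$. The coefficients $T_{ij}A_{jk}$ and the event $\mathcal D=\{\max_{j\in\Gamma}d_j\le2Kd\}$ depend only on links that meet $S$. For $k\notin S$, the variable $\xi_k^S$ is independent of those links. Thus $\E[X;\mathcal D]\le Cd\,e^{\beta_0^2/2}$. Since $\mathcal E\subset\mathcal D$, Markov's inequality gives $X\le d^{1+c_1/8}e^{\beta_0^2/2}$ with high probability. Now combine \eqref{eq:super} and \eqref{eq:return}.
\end{proof}

By Lemma~\ref{lem:deg}(b,e), $\E|I|\to\infty$ and $\Var|I|\le2\E|I|$. So $|I|\ge\frac12\E|I|$ with high probability. By Lemma~\ref{lem:trap}, the expected number of $i\in I$ with $1-(T^2)_{ii}>d^{-c_1/4}$ is $o(\E|I|)$. With high probability, therefore, at least four agents satisfy $1-(T^2)_{ii}\le d^{-c_1/4}$. One of them, say $i$, has $s_i\le1/4$.

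Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $M(A,w)$, with $u_1=(\sqrt{s_j})_j$. Since $T_{ii}=0$, we have $\sum_k\lambda_ku_k(i)^2=0$. Hence
\[
1-(T^2)_{ii}=\sum_{k\ge2}(1-\lambda_k)(1+\lambda_k)u_k(i)^2\ge(1-\lambda_2)\sum_{k\ge2}(1+\lambda_k)u_k(i)^2=(1-\lambda_2)(1-2s_i).
\]
So $1-\lambda_2(T)\le2d^{-c_1/4}$, which proves part 2(b) with $c=c_1/5$. \qed

\section{Proofs of Results in Section~\ref{sec:app}}

\paragraph{Proof of Proposition~\ref{prop:wisdom}} Theorem~\ref{thm:fixed} at $\alpha=0$ and \eqref{eq:doeblin} show that the network is connected and nonbipartite with high probability. On that event, beliefs converge to $b_\infty$ for every $\alpha$. Independence gives $\E(b_\infty-\theta)^2=\sigma^2\E\|s\|_2^2$. So Theorem~\ref{thm:main} yields the formula, and it yields wisdom when $\limsup\beta/\bw\le1$.

Otherwise, $\E\max_is_i\ge\E\|s\|_2^2\ge2c$ along a subsequence, for some $c>0$. Then $\max_is_i\ge c$ with probability at least $c$. Condition on such a network and on all signals except that of a most influential agent. The event $|b_\infty-\theta|\le c\zeta$ confines her signal to an interval of length $2\zeta$. Her signal is nondegenerate, so for small $\zeta$ the probability of any such interval is bounded away from one. Thus society is not wise. \qed

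\paragraph{Proof of Proposition~\ref{prop:order}} Let $u=\sqrt{\log(n/d)/\ell}\in[\sqrt\eta,1]$. Then
\[
\frac{\bs^2}{\bw^2}=\frac{2(1-u)^2}{2-u^2}\le1-u\le1-\sqrt\eta .
\]
The first row of the table follows from \eqref{eq:expected} and \eqref{eq:doeblin}. The second follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:wisdom}. \qed

\end{document}
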